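# The complexity of the coderivative optimality condition for bilevel programming problems

Claude

*Autonomous unpublished manuscript*

Dempe, Dutta and Lohse gave a necessary optimality condition for amply parametrized bilevel programs with a fixed convex lower-level feasible set $K$. It contains the coderivative of the normal cone mapping to $K$, and they asked whether this term can be expressed through first and second derivatives of the constraints. We consider sets $K$ given by rational linear and convex quadratic inequalities with a Slater point, so that these derivatives determine $K$. Checking the condition is then $\exists\forall\mathbb R$-complete. Every necessary condition that is at least as strong is $\forall\mathbb R$-hard, and it is coNP-hard when only two inequalities are nonlinear. Unless $\exists\mathbb R=\forall\mathbb R$, no such condition is given by a multiplier system that can be written down in polynomial time. If at most one inequality is nonlinear, we obtain an exact multiplier rule, and checking the condition is NP-complete.

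*Keywords:* Bilevel programming; Necessary optimality conditions; Coderivative; Computational complexity

*Mathematics Subject Classifications:* 90C46; 49J53; 90C60

## 1. Introduction

In a bilevel programming problem a leader chooses a vector $x$, and a follower answers with an element of

$$\Psi(x)=\operatorname*{argmin}_y\{f(x,y):y\in K\}.\tag{1}$$

In this article $K\subseteq\mathbb R^m$ is closed, convex and independent of $x$, and $f$ is smooth and convex in $y$. An optimistic leader with a smooth objective function $F$ solves

$$\min_{x,y}\{F(x,y):y\in\Psi(x)\}.\tag{2}$$

We write $C_S$ for the contingent cone to a set $S$, $\widehat N_S$ for its polar, and $N_S$ for the limiting normal cone, that is, the outer limit of $\widehat N_S$. The coderivative $D^*N_K(\bar y|\bar z)(v^*)$ consists of all $y^*$ with $(y^*,-v^*)\in N_{\operatorname{gph}N_K}(\bar y,\bar z)$.

Let $(\bar x,\bar y)$ be a local optimistic solution and put $\bar z=-\nabla_yf(\bar x,\bar y)$. Suppose that $\Psi$ is upper semicontinuous and that $\nabla^2_{xy}f(\bar x,\bar y)$ has rank $m$, which is called ample parametrization. Dempe, Dutta and Lohse [5, Theorem 3.1] proved that some $v^*$ then satisfies

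$$0=\nabla_xF+\nabla^2_{xy}f\,v^*,\qquad 0\in\nabla_yF+\nabla^2_{yy}f\,v^*+D^*N_K(\bar y|\bar z)(v^*),\tag{3}$$

with all derivatives taken at $(\bar x,\bar y)$. They asked whether (3) is suitable for computation. In particular, they left open whether the last term can be written through first and second derivatives of convex constraints describing $K$.

Exact formulas are known for polyhedra [6] and for linearly independent active gradients [14]. Upper estimates under the Mangasarian–Fromovitz and constant rank conditions are given in [11]. The closest work is that of Gfrerer and Outrata [10], who compute the coderivative under 2-regularity assumptions. They also show, with two nonconvex cubic constraints, that first and second derivatives need not determine it [10, Example 1]. For quadratic constraints no information is missing, and the question becomes whether a usable formula exists.

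Hardness is known for local optimality in linear bilevel programming [19], for the optimal value of polynomial bilevel programs [2], and for Fréchet and Clarke stationarity of piecewise affine functions [17]. These results do not address the setting of (3). Indeed, under ample parametrization and for polyhedral $K$, the absence of descent directions can be checked by linear programming.

The first equation in (3) has at most one solution. With $w=-v^*$ and $a=\nabla_yF+\nabla^2_{yy}f\,v^*$, the second relation reads

$$(-a,w)\in N_{\operatorname{gph}N_K}(\bar y,\bar z).\tag{4}$$

Every pair $(a,w)$ arises in this way, namely from the problem

$$\min_{x,y}\Big\{\langle a,y\rangle-\langle w,x-y\rangle:\ y\in\operatorname*{argmin}_{y'\in K}\tfrac12\|y'-x\|^2\Big\}\tag{5}$$

at $\bar x=\bar y+\bar z$. In the variables $y$ and $z=x-y$, this problem minimizes a linear function over $\operatorname{gph}N_K$.

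*Definition 1.1* An *instance* consists of linear and convex quadratic inequalities describing $K$, a point satisfying all of them strictly, a point $(\bar y,\bar z)\in\operatorname{gph}N_K$, and vectors $a,w$. All data are rational. The instance is *M-stationary* if (4) holds, and *locally optimal* if $(\bar x,\bar y)$ is a local solution of (5). An *intermediate condition* is a property of instances that follows from local optimality and implies M-stationarity.

Thus the intermediate conditions are (3) itself and all its possible sharpenings.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to deciding sentences over the reals with the indicated quantifier blocks [16]. They contain NP, coNP and $\Sigma_2^p$, respectively.

*Definition 1.2* A *multiplier rule* is a polynomial-time procedure that turns an instance into a Boolean combination of polynomial equations and inequalities in real unknowns. The instance passes if this system is solvable. The rule is *linear* if all the polynomials are affine.

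The unknowns may represent multipliers, critical directions or choices of index sets. Passing a multiplier rule is a problem in $\exists\mathbb R$, and in NP if the rule is linear. We prove the following.

| Nonlinear inequalities | Result |
|---|---|
| at most one | (4) has an explicit description and is NP-complete (section 3) |
| two | every intermediate condition is coNP-hard (Theorem 2.2) |
| any number | (4) is $\exists\forall\mathbb R$-complete, and every intermediate condition is $\forall\mathbb R$-hard (Theorem 2.3) |

In all the lower bounds, the leader's objective is linear and the follower projects onto a polyhedral cone, intersected with ellipsoids in the last two rows.

## 2. Lower bounds using ellipsoids

### 2.1. *The general construction*

Let $P$ be a cone given by finitely many homogeneous linear inequalities, called its *rows*, that can be satisfied strictly. Let $\mathcal Q_1,\dots,\mathcal Q_L$ be finite nonempty families of quadratic forms. A form is *active* at $y$ if it attains the maximum of its family there. Denote by $G$ the set of all $(y,z,\kappa)$ with $y\in P$ and

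$$z=\nu+\sum_{l=1}^L\sum_{q\in\mathcal Q_l}\lambda_q\nabla q(y),\qquad \kappa_l=\sum_{q\in\mathcal Q_l}\lambda_q.\tag{6}$$

Here $\nu$ is a nonnegative combination of the outer normals of the active rows, $\lambda_q\ge0$, and $\lambda_q=0$ for inactive forms. Each family has its own multipliers.

Choose an integer $\rho$ such that all matrices $\nabla^2q+\rho I$ are positive definite, and put

$$K=\Big\{(y,\tau)\in P\times\mathbb R^L:\ q(y)+\tfrac\rho2\|y\|^2+\tfrac12\|\tau\|^2-\tau_l\le0\ \ \forall l,\ \forall q\in\mathcal Q_l\Big\}.\tag{7}$$

Every nonlinear inequality describes an ellipsoid. A Slater point is obtained from $\tau=\mathbf 1/L$ and a small interior point of $P$, where $\mathbf 1$ is the vector of ones.

LEMMA 2.1 *Consider the instance with the set* (7), *the point* $(0,0)$, *the normal vector* $(0,-\mathbf 1)$, *and the vectors* $(a+\rho Lw,0)$ *and* $(w,0)$. *It is M-stationary if and only if* $(-a,w,0)\in N_G(0,0,\mathbf 1)$.

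*Proof* Let $\chi_l(y,\tau)$ be the largest left-hand side in (7) for the family $\mathcal Q_l$. Let $(\hat z,z')$ be normal to $K$ at $(y,\tau)$, and let $\kappa_l$ be the sum of its Lagrange multipliers in that family. Then $z'=(\mathbf 1^\top\kappa)\tau-\kappa$. Near the reference point this equation determines $\kappa$ as a smooth function of $(\tau,z')$ with values near $\mathbf 1$. Complementarity therefore forces $\chi=0$. Hence, locally,

$$\operatorname{gph}N_K=\Phi^{-1}(G\times\{0\}),\qquad \Phi(y,\tau,\hat z,z')=\big(y,\ \hat z-\rho(\mathbf 1^\top\kappa)y,\ \kappa,\ \chi\big).$$

A finite maximum of quadratic forms has Lipschitz constant $O(\varepsilon)$ on the ball of radius $\varepsilon$ around zero. So $\Phi$ is strictly differentiable at the reference point, with the invertible derivative

$$(dy,d\tau,d\hat z,dz')\mapsto(dy,\ d\hat z-\rho L\,dy,\ L\,d\tau-dz',\ -d\tau).$$

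For a strictly differentiable map with surjective derivative one has $N_{\Phi^{-1}(S)}=\nabla\Phi^\top N_S$ [13, Theorem 1.17]. The injective map $\nabla\Phi^\top$ sends $(-a,w,0,0)$ to $(-a-\rho Lw,0,w,0)$, which proves the claim. ∎

Now let $h=(h_j)$ be a finite nonempty family of polynomials of degree at most two on $\mathbb R^N$, and let $0\le n\le N$. For $s\in[-1,1]^n$ put

$$\mu(s)=\min\Big\{\max_jh_j(s,\eta):\eta\in[-2,2]^{N-n}\Big\}.$$

We want M-stationarity to express that $\mu(s)>0$ for some $s$. The difficulty is that limiting normals can come from all nearby points of the graph, including unintended ones. The following notion accounts for these.

*Definition 2.1* The $i$th coordinate of $v\in[-2,2]^N$ is *free* if $|v_i|<2$ and, in case $i\le n$, also $v_i\ne s_i$. A number $\gamma$ is an *$s$-critical value* of $h$ if there is $v\in[-2,2]^N$ with $\max_jh_j(v)=\gamma$ such that some vector in $\operatorname{conv}\{\nabla h_j(v):h_j(v)=\gamma\}$ vanishes in all free coordinates.

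By Fermat's rule, $\mu(s)$ is an $s$-critical value. Since being free is an open condition, the pairs $(s,\gamma)$ for which $\gamma$ is $s$-critical form a compact set.

THEOREM 2.1 *Let $h$ have rational coefficients, and let $\varphi$ be a finite family of rational polynomials of degree at most two on $\mathbb R^n$. One can compute in polynomial time an instance of the form* (7) *with the following properties.*

(i) *If some $s\in[-1,1]^n$ satisfies $\varphi(s)<0$ and $\mu(s)>0$, the instance is M-stationary.*

(ii) *If the instance is M-stationary, there is $s\in[-1,1]^n$ with $\varphi(s)\le0$ such that $\mu(s)>0$ or zero is an $s$-critical value of $h$.*

(iii) *If $n=0$ and $\varphi$ is empty, the number of ellipsoids exceeds the number of the $h_j$ by one, and $\mu>0$ implies local optimality.*

*Proof* Choose an integer $W$ larger than all $|h_j|$ and $\|\nabla h_j\|_1$ on $[-2,2]^N$, and put $M=7W+4$. The variables are $y=(t,u,r,v,\sigma,\zeta,\omega)$, where $v\in\mathbb R^N$, $\zeta\in\mathbb R^n$, and the others are scalars. The cone $P$ is given by

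$$-2Mt\le u\le t,\qquad |r|\le t,\qquad |v_i|\le2t\quad(i\le N),\tag{8}$$

$$t\le\sigma,\qquad|\zeta_i|\le\sigma\quad(i\le n).\tag{9}$$

The families are

$$\begin{aligned}
\mathcal Q_1&=\{0\}\cup\{q_j\}_j,\qquad q_j=t^2h_j(v/t)+Wt(t-r)+tu,\\
\mathcal Q_2&=\{0\}\cup\{\omega^2+\sigma^2\varphi_l(\zeta/\sigma)\}_l,\\
\mathcal Q_{2+i}&=\{\pm(\sigma v_i-r\zeta_i)\},\qquad i=1,\dots,n,
\end{aligned}$$

where the expressions with quotients denote homogenizations. Let $w$ have the entries $w_t=1$, $w_u=-M$, $w_\omega=1$ and zeros elsewhere. Choose $a$ so that

$$\ell(y,z):=\langle a,y\rangle-\langle w,z\rangle=-u-\langle w,z\rangle .$$

In the situation of (iii) we omit $\sigma$, $\omega$, (9) and $\mathcal Q_2$, together with the steps below that concern them. The instance is that of Lemma 2.1.

The limit in the definition of $N_G$ will choose $s=\zeta/\sigma$, and the tangent directions will run through $\eta$. The bilinear forms pass $s$ from one block of variables to the other.

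The vector $w$ satisfies (8) strictly, violates $t\le\sigma$, and satisfies the other rows of (9) with equality. It is orthogonal to all gradients of the bilinear forms. Moreover, (8) implies

$$\langle w,\nabla q_j(y)\rangle\le4Wt+3Wt+t-Mt=-3t.\tag{10}$$

(i) Let $y^0$ have $\sigma=1$, $\zeta=s$ and all other entries zero. Giving each bilinear form the multiplier $1/2$ shows that $(y^0,0,\mathbf 1)\in G$. We claim that there is $\gamma\in(0,1]$ with

$$\ell(y,z)\ge\gamma t\qquad\text{for all }(y,z,\kappa)\in G\text{ near }(y^0,0,\mathbf 1).\tag{11}$$

At such points the row $t\le\sigma$ is inactive, and only the zero form of $\mathcal Q_2$ is active. Hence every term of (6) contributes a nonpositive amount to $\langle w,z\rangle$. As $z$ is small, the multipliers of the rows (8) are small. The gradients $\nabla q_j(y)$ are small as well.

The $v_i$-component of (6) now shows that the two multipliers of $\mathcal Q_{2+i}$ are almost equal. Their sum is close to one, so both forms are active. Thus $v_i=r\zeta_i/\sigma$ for $i\le n$.

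If $t=0$, then $u=0$ and $\ell\ge0$. Let $t>0$. If the zero form of $\mathcal Q_1$ is inactive, (10) gives $\ell\ge-t+3\kappa_1t\ge t$. Otherwise all $q_j(y)\le0$, and the choice of $W$ yields

$$\ell/t\ \ge\ -u/t\ \ge\ \max_jh_j(v/t)+W(1-r/t)\ \ge\ \mu(\zeta/\sigma).$$

Since $\mu$ is continuous and $\mu(s)>0$, (11) follows.

So $(y^0,0,\mathbf 1)$ is a local minimizer of $\ell$ on $G$. The set $G$ is invariant under positive scaling of $(y,z)$. Therefore $(-a,w,0)\in\widehat N_G(\varepsilon y^0,0,\mathbf 1)$ for all $\varepsilon>0$, and Lemma 2.1 gives (i).

(ii) There are points $(y^k,z^k,\kappa^k)\to(0,0,\mathbf 1)$ of $G$ with vectors in $\widehat N_G(y^k,z^k,\kappa^k)$ converging to $(-a,w,0)$. Fix a representation (6) for each $k$. Along a subsequence, the sets of active rows, of active forms and of positive multipliers are constant, and the multipliers of the forms converge.

Call $(d,d^*)$ *admissible* if it is a limit of pairs with $(d^k,d^{*k},0)\in C_G(y^k,z^k,\kappa^k)$. Every admissible pair satisfies $\ell(d,d^*)\ge0$.

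If $\nu$ is the outer normal of an active row, then $(0,\nu)$ is admissible. Hence $t\le\sigma$ is inactive, and $\sigma_k>t_k\ge0$. If the row has a positive multiplier, $(0,-\nu)$ is admissible too. Hence the rows (8) have zero multipliers.

We may assume that $s^k=\zeta^k/\sigma_k$ converges to some $s\in[-1,1]^n$. Suppose that some $\varphi_l(s)>0$. Then the zero form of $\mathcal Q_2$ is inactive, and changing $\omega$ leaves all active sets unchanged. With $e$ the unit vector of $\omega$, the pair $(e,2e)$ is admissible, although $\ell(e,2e)=-2$. Therefore $\varphi(s)\le0$.

Consider directions $d^k\to d$ supported on the block $(t,u,r,v)$. Call them *compatible* if, for large $k$, short steps from $y^k$ along $d^k$ stay in $P$ and keep active every form with a positive multiplier. Holding the multipliers fixed, we see that $(d,\sum_q\lambda_q\nabla q(d))$ is then admissible. This means

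$$-d_u-\sum_j\lambda_{q_j}\langle w,\nabla q_j(d)\rangle\ge0.\tag{12}$$

After passing to a further subsequence, one of two cases occurs.

*Case 1: $t_k=0$ for all $k$.* The whole block $(t,u,r,v)$ of $y^k$ vanishes. All forms of $\mathcal Q_1$ are active with zero gradient, so we may place all of $\kappa_1^k$ on the zero form.

Suppose that $\mu(s)<0$, and let $\eta$ attain this minimum. For small $\varepsilon>0$, the directions $d^k=(1,\varepsilon,1,(s^k,\eta))$ satisfy (8), keep the bilinear forms at zero, and have $q_j(d^k)<0$ for large $k$. They are compatible, and (12) gives $-\varepsilon\ge0$, a contradiction. Hence $\mu(s)\ge0$. If $\mu(s)=0$, then zero is $s$-critical.

*Case 2: $t_k>0$ for all $k$.* Let $p^k$ be the block $(t,u,r,v)$ of $y^k$ divided by $t_k$, and assume $p^k\to p=(1,\bar u,\bar r,\bar v)$. Each family is homogeneous in this block, so both $p^k$ and $-p^k$ are compatible. By (12),

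$$\bar u=-\sum_j\lambda_{q_j}\langle w,\nabla q_j(p)\rangle.$$

If the zero form of $\mathcal Q_1$ were inactive, (10) would give $\bar u\ge3$, contrary to (8). So it is active.

If some $q_j$ had a positive multiplier, we could shift part of it to the zero form. Then $(0,-\nabla q_j(p))$ would be admissible, which (10) excludes. Thus all $q_j$ have zero multipliers, and $\bar u=0$. It follows that

$$h_j(\bar v)+W(1-\bar r)=q_j(p)\le0\quad\text{for all }j,$$

so $\bar r>0$. By (12), no compatible directions have $d_u>0$.

Let $I$ be the set of $i\le n$ for which $\sigma v_i-r\zeta_i$ vanishes at the points $y^k$. For $i\in I$ we have $\bar v_i=\bar rs_i$. The other bilinear forms keep their signs under short steps.

Suppose that $\bar r<1$. Take $d^k_t=0$, $d^k_u=\varepsilon$, $d^k_r=1$, $d^k_{v_i}=s^k_i$ for $i\in I$, and zeros elsewhere. For small $\varepsilon>0$ every $q_j$ decreases along $d^k$, because $\|\nabla h_j\|_1<W$. Only inactive rows are affected. These directions are compatible, which is impossible. Hence $\bar r=1$, $\max_jh_j(\bar v)\le0$, and no coordinate in $I$ is free at $\bar v$.

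Suppose finally that zero is not $s$-critical. By Gordan's theorem there is $d_v$, supported on the free coordinates, with $\langle\nabla h_j(\bar v),d_v\rangle<0$ whenever $h_j(\bar v)=0$. If there is no such $j$, take $d_v=0$. For small $\varepsilon>0$ the constant sequence $(0,\varepsilon,0,d_v)$ is compatible. This contradiction proves (ii).

(iii) Here $L=1$ and $y^0=0$, and (7) has one ellipsoid for each member of $\mathcal Q_1$. In the coordinates $\Phi$, the objective function of (5) equals

$$\ell(y,z)+\rho(1-\kappa_1)\langle w,y\rangle.$$

By (8), $\|y\|=O(t)$. So (11) shows that this expression is nonnegative near the reference point, where it vanishes. ∎

### 2.2. *The case of two ellipsoids*

To apply Theorem 2.1 we have to keep zero out of the critical values. For a single polynomial this can be done by rounding.

THEOREM 2.2 *Every condition that is intermediate on the instances with exactly two nonlinear inequalities, both describing ellipsoids, is coNP-hard on these instances.*

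*Proof* Solvability of an integer system $A\xi=b$ in $\xi\in\{-1,1\}^N$ is NP-complete [8]. Let $\Gamma\ge1$ be an integer bound for the moduli of the partial derivatives of $\|A\xi-b\|^2$ on $[-1,1]^N$. Take $n=0$, and define a single polynomial $h$ by the usual concave penalty:

$$h(2\xi)=3N\Gamma^2\sum_i(1-\xi_i^2)+\|A\xi-b\|^2-\tfrac12.$$

At a point that produces a critical value, each free coordinate satisfies $|\xi_i|\le1/(6N\Gamma)$. Setting these coordinates to zero gives a point $\xi\in\{-1,0,1\}^N$ and changes $h$ by at most $\frac1{12}+\frac16=\frac14$. At such a point $h(2\xi)\in\mathbb Z+\frac12$. Hence zero is not a critical value.

If the system is solvable, then $\mu=-\frac12$. By Theorem 2.1(ii), the instance is not M-stationary.

If it is unsolvable, then $h(2\xi)\ge\frac12$ on $\{-1,0,1\}^N$, so $\mu\ge\frac14$. By Theorem 2.1(iii), the instance is locally optimal. ∎

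### 2.3. *The case of arbitrarily many ellipsoids*

Besides semialgebraic selection and smooth cell decomposition [18], we use two known results.

**(A)** For integer polynomials $p$ of a suitable fixed degree, deciding

$$\exists\xi\in[-1,1]^{n_1}\ \ \forall\eta\in[-1,1]^{n_2}:\quad p(\xi,\eta)>0\tag{13}$$

is $\exists\forall\mathbb R$-complete. For $n_1=0$ it is $\forall\mathbb R$-complete. See [16], and also [4].

**(B)** Consider prenex formulas of length $S$ with at most three quantifier blocks and integer polynomials of bounded degree. There is a polynomial $\pi$ such that each of them has a quantifier-free equivalent whose degrees and coefficient bit lengths are below $2^{\pi(S)}$ [1, Theorem 14.16]. By Cauchy's root bound, the nonzero boundary points of a subset of $\mathbb R$ defined in this way have modulus greater than $2^{-2^J}$ for every $J>\pi(S)$.

Call $\xi\in[-1,1]^{n_1}$ a *witness* if it satisfies the universal part of (13). When $\xi$ ranges over a box, critical values may cross any prescribed level. We therefore first restrict $\xi$ to a finite set. The next proof combines the dimension bound for subdifferential graphs, in the spirit of [7], with the construction of generic points by repeated squaring, as in [12].

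LEMMA 2.2 *From* (13) *one can compute in polynomial time a system $\psi(s)=0$ of equations of degree at most two in $s=(\xi,\xi')\in[-1,1]^n$ with the following properties. Its solutions have only finitely many different parts $\xi$. If* (13) *is true, one of these parts is a witness.*

*Proof* For $c\in\mathbb R^{n_1}$, let $X(c)$ be the set of $\xi\in[-1,1]^{n_1}$ for which there are $\eta^0,\dots,\eta^{n_1}\in[-1,1]^{n_2}$ and numbers $\alpha_j$ with $\sum_j\alpha_j^2=1$ such that, for all $i$ and $j$,

$$\begin{gathered}p(\xi,\eta^j)=p(\xi,\eta^0),\qquad\big(1-(\eta^j_i)^2\big)\,\partial_{\eta_i}p(\xi,\eta^j)=0,\\ (1-\xi_i^2)\Big(c_i+\sum_l\alpha_l^2\,\partial_{\xi_i}p(\xi,\eta^l)\Big)=0.\end{gathered}\tag{14}$$

Put $\theta(\xi)=\min_\eta p(\xi,\eta)$, with $\eta$ ranging over its box. By the theorems of Danskin and Carathéodory, $X(c)$ contains every maximizer of $\theta+\langle c,\cdot\rangle$ on $[-1,1]^{n_1}$.

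Partition $\{(\xi,c):\xi\in X(c)\}$ into finitely many $C^2$ cells on which the $\eta^j$ and $\alpha_j$ can be selected as $C^2$ functions. We may require that on each cell every coordinate $\xi_i$ and $\eta_i^j$ is constant or stays in $(-1,1)$. On a cell, the common value $\beta=p(\xi,\eta^j)$ then satisfies

$$d\beta=\sum_i\partial_{\xi_i}p(\xi,\eta^j)\,d\xi_i\qquad\text{for each }j.$$

Averaging with the weights $\alpha_j^2$ gives $d\beta=-\sum_ic_i\,d\xi_i$. So the symplectic form $\sum_idc_i\wedge d\xi_i$ vanishes on the cell, whose dimension is therefore at most $n_1$. Consequently the set $B$ of all $c$ with infinite $X(c)$ has empty interior.

The set $X(c)$ is infinite exactly when there is an open interval each of whose points is a coordinate of some $\xi\in X(c)$. Hence (B) applies to $B$. Since $B$ has empty interior, each of its points is a zero of one of the nonzero polynomials in its quantifier-free description.

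Take $c_i=2^{-2^{iJ}}$, where $J$ is sufficiently large and polynomial in the input length. The substitution $c_i=\gamma^{2^{(i-1)J}}$ turns each of these polynomials into a nonzero polynomial in $\gamma$ with the same coefficients. By Cauchy's bound, $\gamma=2^{-2^J}$ is not a root. Thus $X(c)$ is finite.

By (B), we can also choose $J$ so that $\max\theta>2\sum_ic_i$ whenever $\max\theta>0$. In that case every maximizer of $\theta+\langle c,\cdot\rangle$ is a witness.

Finally, generate $c$ from $1/2$ by $n_1J$ squarings, and make (14) quadratic by introducing variables for monomials. All variables lie in $[-1,1]$. ∎

THEOREM 2.3 *Deciding whether an instance is M-stationary is $\exists\forall\mathbb R$-complete. Every intermediate condition is $\forall\mathbb R$-hard. Both lower bounds hold when all nonlinear inequalities describe ellipsoids.*

*Proof* (i) *Hardness.* Start from (13), and take $\psi$ from Lemma 2.2. By introducing variables for monomials, construct polynomials $p_j(\xi,\eta')$ of degree at most two with the following property: a point $\xi\in[-1,1]^{n_1}$ is a witness exactly when the system $p_j(\xi,\eta')\le0$ has no solution with entries in $[-2,2]$. Regard the $p_j$ as functions of $(s,\eta')$. Their $s$-critical values depend only on $\xi$.

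For fixed $s$ there are finitely many such values. Otherwise they would contain an interval. On a subinterval we could select the point $v(\gamma)$ of Definition 2.1 differentiably, with constant sets of free coordinates and of maximizing indices. The other coordinates would be constant. Differentiating $p_j(v(\gamma))=\gamma$ and taking the convex combination from Definition 2.1 would give $1=0$.

By Lemma 2.2, the $s$-critical values of $(p_j)$ over all solutions of $\psi(s)=0$ thus form a finite set $V$. It has an existential description of polynomial length. By (B), there is a polynomially bounded $J$ such that $\bar\delta=2^{-2^J}$ is below every positive element of $V$. Consider the inequalities

$$\tfrac14\le\delta_0\le\tfrac12,\qquad\tfrac12\delta_{i-1}^2\le\delta_i\le\delta_{i-1}^2\quad(i=1,\dots,J).\tag{15}$$

They can be satisfied strictly, and they imply $0<\delta_i\le2^{-2^i}$. Let $h$ consist of the polynomials $p_j-\delta_J$ and those expressing (15) in the form "$\le0$". The $\delta_i$ are appended to $\eta'$.

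We claim that if zero is an $s$-critical value of $h$, then $\bar\delta$ is an $s$-critical value of $(p_j)$. At a point producing the critical value zero, all $\delta_i$ are free, and at most one inequality of each pair in (15) is tight. Let $\beta_i$ be the weight of the $i$th pair in the convex combination, counted positively for the upper bound and negatively for the lower bound. Let $\beta\ge0$ be the total weight of the $p_j-\delta_J$.

The $\delta$-coordinates show that $\beta_J=\beta$ and that each $\beta_{i-1}$ is a positive multiple of $\beta_i$. Not all weights vanish, so all these numbers are positive. Hence every upper bound is tight and $\delta_J=\bar\delta$. The remaining free coordinates now prove the claim.

It follows that the compact set

$$Z=\{s\in[-1,1]^n:\ \text{zero is an $s$-critical value of }h\}$$

contains no solution of $\psi(s)=0$. By (B), there is a polynomially bounded $J'$ with $\|\psi\|_\infty>2^{-2^{J'}}$ on $Z$.

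Append variables $\delta'_0,\dots,\delta'_{J'}$ to $s$. The family $h$ does not depend on them, so its critical values are unchanged. Let $\varphi\le0$ express (15) for these variables, together with $|\psi_l(s)|\le\delta'_{J'}$ for all $l$. Then $\varphi\le0$ excludes $Z$, and every solution of $\psi=0$ extends to a point with $\varphi<0$. Apply Theorem 2.1 to $h$ and $\varphi$.

Suppose that (13) is true. Choose $s$ with $\psi(s)=0$ and $\varphi(s)<0$ whose part $\xi$ is a witness. The minimum of $\max_jp_j(\xi,\cdot)$ over its box is a positive element of $V$, so it exceeds $\bar\delta$. Therefore $\mu(s)>0$, and the instance is M-stationary.

Conversely, suppose that the instance is M-stationary. Since $\varphi\le0$ excludes $Z$, Theorem 2.1(ii) gives $s$ with $\mu(s)>0$. Then the system $p_j(\xi,\cdot)\le0$ has no solution in its box, and $\xi$ is a witness. This proves $\exists\forall\mathbb R$-hardness.

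For $n_1=0$ we need neither $\psi$ nor $\varphi$, and we take $n=0$. Zero is again not a critical value of $h$. By Theorem 2.1, the instance is locally optimal if (13) is true, and it is not M-stationary otherwise. So every intermediate condition is $\forall\mathbb R$-hard.

(ii) *Membership.* We remove the limit by a standard argument, compare [3]. The Karush–Kuhn–Tucker conditions describe $S=\operatorname{gph}N_K$ by an existential formula. A vector $e^*$ is a proximal normal at $e\in S$ if

$$\exists c\ge0\ \ \forall e'\in S:\quad\langle e^*,e'-e\rangle\le c\|e'-e\|^2.$$

Limiting normals are exactly the limits of proximal normals at nearby points [15, Chapter 6].

Let $U$ be the set of $\varepsilon>0$ for which such a pair $(e,e^*)$ lies within distance $\varepsilon$ of $((\bar y,\bar z),(-a,w))$. This half-line has an $\exists\forall$-description of polynomial length, and (4) means $\inf U=0$. By (B), this is equivalent to $2^{-2^J}\in U$ for a polynomially bounded $J$. That number can be generated by $J$ squarings inside the existential block. ∎

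COROLLARY 2.1 *If some multiplier rule holds for all locally optimal instances and implies* (4), *then $\exists\mathbb R=\forall\mathbb R$. If such a rule exists for the instances with two ellipsoids, then* $\mathrm{coNP}\subseteq\exists\mathbb R$. *If the latter rule is linear, then* $\mathrm{NP}=\mathrm{coNP}$.

*Remark 2.1* Local optimality of an instance belongs to $\forall\mathbb R$. Indeed, the feasible points with a smaller objective value have an existential description, and (B) applies to their distance from the reference point. Unless $\exists\forall\mathbb R=\forall\mathbb R$, condition (3) is therefore strictly harder to check than the local optimality for which it is necessary.

## 3. A multiplier rule for one quadratic constraint

We now show that two nonlinear inequalities are needed in Theorem 2.2, unless NP equals coNP. After a translation and the removal of inactive linear inequalities, we may assume that $\bar y=0$ and that the linear inequalities describe a cone $P$.

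For a polyhedral cone $R$ and a vector $z$ in its polar $R^\circ$, let $\mathcal E(R,z)$ be the set of pairs $(E_1,E_2)$ of faces of $R$ with $E_2\subseteq E_1\subseteq z^\perp$. For $z\notin R^\circ$, let this set be empty. If no nonlinear inequality is active, the formula of [6] states that (4) holds exactly when

$$w\in E_1-E_2,\quad-a\in(E_1-E_2)^\circ\qquad\text{for some }(E_1,E_2)\in\mathcal E(P,\bar z).\tag{16}$$

It remains to treat $K=\{y\in P:g(y)\le0\}$, where $g(y)=\langle b,y\rangle+\frac12\langle y,Hy\rangle$ and $H$ is positive semidefinite. Put

$$T=\{y\in P:\langle b,y\rangle\le0\},\qquad\lambda(z)=\max\{\lambda\ge0:z-\lambda b\in P^\circ\}.$$

By Slater's condition, $\lambda(\cdot)$ is finite on $T^\circ$. As the value function of a linear program, it is continuous there.

THEOREM 3.1 *For this set $K$, under Slater's condition,* (4) *holds if and only if*

$$w\in C,\qquad\lambda Hw-a\in C^\circ\tag{17}$$

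*for a pair $(C,\lambda)$ of one of the following kinds.*

(a) *$\lambda=0$ and $C=E_1-E_2$, where $(E_1,E_2)\in\mathcal E(P,\bar z)$ and $\langle b,d\rangle<0$ for some $d\in E_2$.*

(b) *$\lambda\ge0$ and $C=(E_1-E_2)\cap b^\perp$, or $\lambda=0$ and $C=\{v\in E_1-E_2:\langle b,v\rangle\le0\}$. Here $(E_1,E_2)\in\mathcal E(P,\bar z-\lambda b)$, and $E_2$ contains vectors $d,d'$ with $\langle b,d\rangle<0\le\langle b,d'\rangle$ and $(\langle b,d'\rangle,Hd')\ne0$.*

(c) *$\lambda=\lambda(\bar z)$ and $C=E_1-E_2$, where $(E_1,E_2)\in\mathcal E(T,\bar z)$ and the relative interior $\operatorname{ri}E_2$ meets $b^\perp\cap\ker H$.*

*Proof* Let $(y,z)\in\operatorname{gph}N_K$ have the critical cone $C=C_K(y)\cap z^\perp$. Under Slater's condition, the contingent cone to the graph consists of the pairs $(v,\lambda Hv+v')$ with $v\in C$ and $v'\in N_C(v)$, where $\lambda$ maximizes $\lambda\langle v,Hv\rangle$ among the Lagrange multipliers of $g$. See [9] or [10, Theorem 2].

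Since $\langle v,Hv\rangle=0$ implies $Hv=0$, we can always use the largest multiplier. Taking polars, we find that (17), with this cone and this multiplier, describes $\widehat N_{\operatorname{gph}N_K}(y,z)$. We have to determine the limits of these cones.

For a polyhedral cone $R$, a point $y\in\operatorname{ri}E_2$ and a normal $\nu\in N_R(y)$, the critical cone is $E_1-E_2$ with $E_1=R\cap\nu^\perp$. Let $(y^k,z^k)\to(0,\bar z)$ in $\operatorname{gph}N_K$. The multipliers are bounded. Along a subsequence, the largest multipliers $\lambda_k$ converge and are all zero or all positive, the faces involved are constant, and one of three cases occurs.

If $g(y^k)<0$, then $\langle b,y^k\rangle<0$, and we obtain (a).

If $g(y^k)=0$ and $Hy^k=0$, then $\langle b,y^k\rangle=0$ and $\nabla g(y^k)=b$. The critical cones of $K$ and $T$ at $(y^k,z^k)$ coincide, and $\lambda_k=\lambda(z^k)\to\lambda(\bar z)$. This gives (c).

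If $g(y^k)=0$ and $Hy^k\ne0$, then $\langle b,y^k\rangle<0$. Let $E_1,E_2$ be the faces of $P$ determined by $y^k$ and $z^k-\lambda_k\nabla g(y^k)$. Choose $d\in E_2$ with $\langle b,d\rangle=-1$. The maps

$$R_kv=v-\langle Hy^k,v\rangle d$$

tend to the identity, preserve $E_1-E_2$, and satisfy $\langle b,R_kv\rangle=\langle\nabla g(y^k),v\rangle$. The critical cones are thus $R_k^{-1}C$, with polars $R_k^\top C^\circ$, where $C$ is as in (b). So the regular normal cones converge to the cone described by (17).

Suppose that $E_2$ contained no vector $d'$ as in (b). Inspecting a finite set of generators, we would find $c$ with $\|Hy\|\le-c\langle b,y\rangle$ on $E_2$. This gives $g(y^k)<0$ for large $k$, a contradiction. Necessity is proved.

For sufficiency, choose $\nu$ in $P^\circ$, or in $T^\circ$ in case (c), that exposes $E_1$, and let $\varepsilon\downarrow0$. In cases (a) and (c), take $d\in\operatorname{ri}E_2$ with the stated property and use the points $(\varepsilon d,\bar z+\varepsilon\nu)$.

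In case (b), we may also take $d\in\operatorname{ri}E_2$. For small $\varepsilon$ we have $g(\varepsilon d)<0<g(\varepsilon d')$. Hence $g$ has a zero $y_\varepsilon\in\operatorname{ri}E_2$ between these two points. Use

$$z_\varepsilon=\bar z-\lambda b+\varepsilon\nu+\lambda_\varepsilon\nabla g(y_\varepsilon),$$

with $\lambda_\varepsilon=\lambda+\varepsilon$ for the first cone in (b) and $\lambda_\varepsilon=0$ for the second. The multiplier of $g$ is unique, because $d\perp N_P(y_\varepsilon)$ and $\langle\nabla g(y_\varepsilon),d\rangle\ne0$. The convergence argument with the maps $R_k$ completes the proof. ∎

The choice among faces cannot be made efficiently unless P equals NP, even for the cone over a box.

*Example 3.1* Let $K=\{(t,s_0,\dots,s_n):|s_i|\le t\ \forall i\}$ and $\bar y=\bar z=0$. Let $w$ be the unit vector of $s_0$, and let $a=(0,0,c_1,\dots,c_n)$ with positive integers $c_i$.

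If $\sum_i\epsilon_ic_i=0$ for some signs $\epsilon_i$, then (16) holds with

$$E_1=E_2=\{(t,s)\in K:s_i=\epsilon_it,\ i\ge1\}.$$

Conversely, suppose that (16) holds. Since $w\notin K$, the face $E_2$ is nonzero and contains a generator $(1,\epsilon_0,\dots,\epsilon_n)$ with all $\epsilon_i=\pm1$. As $a\perp E_2$, we get $\sum_i\epsilon_ic_i=0$. So (4) encodes the NP-complete partition problem [8].

COROLLARY 3.1 *For instances with at most one nonlinear inequality, M-stationarity is NP-complete.*

*Proof* Guess the case and the faces, the latter by their index sets. In case (b), also guess the position and sign of a nonzero entry of $(\langle b,d'\rangle,Hd')$. By Farkas' lemma, what remains of (16) or Theorem 3.1 can be checked by linear programming. Hardness follows from Example 3.1. ∎

The lower bounds above concern exact verification in unbounded dimension. They leave room for multiplier rules that do not imply (3), such as those obtained from upper estimates of the coderivative, and for exact formulas under additional regularity assumptions. We have not determined the exact complexity of (4) when the number of quadratic constraints is bounded by a constant $k\ge2$. That problem is NP-hard and coNP-hard, and it lies in $\exists\forall\mathbb R$.
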